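# Computational Limits of $c$-Optimal Design for High dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $n$ measurements for an $s$-sparse linear model with Gaussian noise when the pool of unlabeled points is smaller than the dimension $p$. Suppose that some unknown design on the pool has second moments at most one and $k$-sparse eigenvalues bounded away from zero. If $k$ is a large enough multiple of $s^2$, the entries are bounded by $M$ and $n\gtrsim M^2s^2\log p$, then a design computed in polynomial time estimates every coefficient with squared error $O(\log p/n)$. If $k=s^2/\log^C s$, then every polynomial-time design, even a sequential one followed by an arbitrary estimator, misses the minimax risk for one coefficient by a factor $p^{1-\eta}$ on some pools with $s=p^{o(1)}$. This lower bound assumes that 3-SAT with $m$ clauses needs randomized time $2^{m^\rho}$ for some $\rho>2/3$. When no eigenvalue condition is promised, the same loss follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

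*MSC2020:* Primary 62K05; secondary 62J07, 68Q17.

## 1. Introduction

When responses are expensive and covariates are cheap, the accuracy of a regression experiment depends on which points are measured. We work with the linear model
$$y=\langle x,\beta^\star\rangle+\varepsilon,\qquad \varepsilon\sim N(0,1),\tag{1}$$
where $x$ is chosen from a pool of $N$ points in $\mathbb R^p$ and the target is $\gamma=\langle c,\beta^\star\rangle$. In low dimensions the best sampling distribution is described by the theorem of Elfving (1952), and a linear program finds it.

With fewer observations than covariates, one assumes that $\beta^\star$ is sparse and uses the lasso or its de-biased version (Zhang and Zhang, 2014; van de Geer et al., 2014). Guarantees for these estimators rest on the restricted eigenvalue (RE) condition of Bickel, Ritov and Tsybakov (2009). Eftekhari, Banerjee and Ritov (2020) brought $c$-optimality to this setting. They secure the RE condition by bounding the smallest eigenvalue of the design covariance from below, which leads to a semidefinite program. This requires $N\ge p$, as does the design criterion of Jang, Zhang and Jun (2022). For $N<p$, Eftekhari, Banerjee and Ritov note that the RE condition is hard to check, expect it to be as hard to enforce, and leave the case open. The closest positive result is that of Juditsky, Kılınç Karzan and Nemirovski (2011), who select rows from a matrix satisfying a verifiable recovery condition.

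Much is known about checking such conditions. Exact verification is NP-hard (Bandeira et al., 2013; Dobriban and Fan, 2016). Weed (2018) and Natarajan and Wu (2014) obtained constant gaps for restricted isometries, the latter under the small-set expansion hypothesis. Bhattiprolu et al. (2025) and Bhattiprolu (2026) studied sparse vectors in real subspaces. Koiran and Zouzias (2014), Wang, Berthet and Plan (2016) and Ding et al. (2021) gave average-case evidence of hardness, with a square-root barrier for random matrices in the last two papers. For estimation from a given sample, computational gaps were shown by Zhang, Wainwright and Jordan (2014) and Buhai, Ding and Tiegel (2024).

These results do not settle the design problem. A pool of random sign vectors appears hard to certify, yet uniform sampling from it works well. Moreover, an experimenter need not enforce any condition. She can adapt to the responses, and only her final accuracy matters. The question is therefore: *if the pool contains a good design, can an efficient experimenter do about as well as that design?*

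### 1.1. Contributions

Suppose that the pool contains a design that is well conditioned on $k$-sparse vectors. We show that the answer changes at $k\approx s^2$.

1. **Above the threshold, design is tractable.** For $k$ a large enough multiple of $s^2$, a second-order cone program yields a design with the usual lasso rates, provided $n\gtrsim M^2s^2\log p$. The pool may have $N<p$ (Theorem 1).

2. **Just below it, efficient designs can fail almost completely.** Assume Hypothesis H below and let $k=s^2/\log^C s$. For every polynomial-time sequential design there are pools, with $s=p^{o(1)}$, on which the minimax risk for $\beta_1^\star$ is about $1/n$ while that design incurs $p^{1-\eta}/n$. The estimator is unrestricted. Without the eigenvalue promise, this loss needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2).

The second item is the main result. It locates a gap between statistics and computation in the collection of the data, and it derives the gap from worst-case assumptions. Foster, Kale and Karloff (2016) proved a worst-case lower bound in a related spirit for an online learner who chooses which features to observe.

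### 1.2. Notation and Definitions

The experimental domain is $(x_i)_1^N$, with rational entries. For a probability vector $w$ put $\Sigma_w=\sum_i w_ix_ix_i^T$. We write $\|v\|_0$ for the number of nonzero entries of $v$, and
$$\phi_k(\Sigma)=\min\{v^T\Sigma v:\ \|v\|_2=1,\ \|v\|_0\le k\}.$$
The standard basis vectors are $\mathrm e_j$, and $p\geq2$ throughout. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** The domain is *$(k,\lambda)$-admissible* if some $w$ satisfies $\max_j(\Sigma_w)_{jj}\le1$ and $\phi_k(\Sigma_w)\ge\lambda$.

By Lemma 1 below, such a $w$ satisfies the RE condition of order $s$ as soon as $\lambda(k-1)\ge32s$. The experimenter is not told $w$.

### 1.3. Problem Formulation

The experimenter receives the domain, a sparsity bound $s$ and a sample size $n$. She chooses $n$ points, with repetitions allowed, and observes responses from (1) with independent errors.

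**Definition 2.** A design is *efficient* if it is a randomized algorithm that chooses the points one at a time and runs in time polynomial in $n$ and the length of its input. It may read binary digits of the responses already observed.

An estimator is any measurable function of the input, the data and the random bits of the design. Our sharp lower bound uses the following assumption.

**Hypothesis H.** For some $\rho>2/3$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{m^\rho})$.

We do not assume the exponential time hypothesis, which is reported to have been refuted in 2026 (see arXiv:2612.19657). Hypothesis H asks much less, and we know of no algorithm that contradicts it.

## 2. Efficient Design and Its Limits

We begin with the tractable side. Given $s,k,\lambda$, set
$$r=\Big\lceil\frac{256s^2}{\lambda(k-1)}\Big\rceil,\qquad \delta=\frac{\sqrt r}{16s},\qquad \mathcal Z=\Big\{\frac z{\|z\|_2}:\ z\in\{0,\pm1\}^p,\ 1\le\|z\|_0\le r\Big\}.$$
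With the convention $0/0=0$, consider the second-order cone program
$$\mathbf{P}:\quad\min_{w,\,(b^z)}\ \max_{z\in\mathcal Z}\sum_{i=1}^N\frac{(b_i^z)^2}{w_i}\quad\text{s.t.}\quad\Big\|z-\sum_{i=1}^Nb_i^zx_i\Big\|_\infty\le\delta\ \ (z\in\mathcal Z),\quad\sum_iw_i=1,\quad w\ge0 .$$

**Theorem 1.** *Assume that*

1. *$\|x_i\|_\infty\le M$ for all $i$;*
2. *the domain is $(k,\lambda)$-admissible and $r\le s$;*
3. *$n\ge CM^2s^2\log p/\lambda$, for a sufficiently large absolute constant $C$.*

*Then a non-sequential design and an estimator $\hat\beta$ can be computed, in expected time polynomial in $p^r$, $n$ and the input length, such that for every $s$-sparse $\beta^\star$*
$$\mathbf E\|\hat\beta-\beta^\star\|_\infty^2\le\frac{Cr\log p}{\lambda n},\qquad\mathbf E\|\hat\beta-\beta^\star\|_1^2\le\frac{Cs^2\log p}{\lambda n}.$$
*In particular, if $k\ge1+256s^2/\lambda$, then $r=1$ and the time is polynomial.*

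The design in Theorem 1 need not have a constant restricted eigenvalue. It satisfies a verifiable condition of the kind introduced by Juditsky and Nemirovski (2011a, b), whose estimator we also use. The trade-off in $r$ parallels that of Koiran and Zouzias (2014).

The next theorem shows that the exponent 2 cannot be improved.

**Theorem 2.** *Fix rational $\alpha>0$ and $\eta\in(0,1)$, let $n=\lceil p^\alpha\rceil$, and let an efficient design be given.*

**(a)** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are domains and sparsity bounds, with $p$ arbitrarily large,*
$$N<p,\qquad s\le p^\eta,\qquad|x_{i1}|\le1,\qquad\|x_i\|_\infty\le\sqrt{6\log p},$$
*that have both of the following properties.*

- *(Attainable risk) Some fixed design of size $n$ has an estimator with*
$$\sup_{\|\beta^\star\|_0\le s}\mathbf E(\hat\gamma-\beta_1^\star)^2\le\frac{1+\eta}n.\tag{2}$$
- *(Efficient risk) Under the given design, every estimator satisfies*
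$$\sup_{\|\beta^\star\|_0\le s}\mathbf P\Big(|\hat\gamma-\beta_1^\star|\ge\sqrt{p^{1-\eta}/n}\Big)\ge\frac14.\tag{3}$$

**(b)** *Assume Hypothesis H. There is a constant $C$, depending only on $\rho$, such that the domains in (a) can also be taken $(k,1/6)$-admissible with*
$$k=\lceil s^2/\log^Cs\rceil,\qquad s\to\infty,\qquad s=p^{o(1)}.$$
*The estimator in (2) is then computable in polynomial time once its design is known.*

**(c)** *Assume Hypothesis H, and let $k$ be as in (b). No randomized polynomial-time algorithm returns, for every $(k,1/6)$-admissible domain with $N<p$ and with probability at least $1/2$, a design $w$ with $\phi_s(\Sigma_w)\ge p^{-1+\eta}$.*

**Discussion.** 1. Since $|x_{i1}|\le1$, no procedure has worst-case risk below $1/n$, even when the other coefficients are known. (Put a Gaussian prior of growing variance on $\beta_1^\star$.) Thus (2) identifies the minimax risk up to the factor $1+\eta$.

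2. The domains in (b) satisfy assumptions 1 and 3 of Theorem 1 with room to spare, and $\lambda$ is a constant. Only the order $k$ of the promise separates the two theorems, and it does so by a power of $\log s$.

3. The factor $p^{1-\eta}$ is close to trivial. The uniform design has covariance at least $\Sigma_w/N$ for every $w$, and $N<p$. By (c), no efficient algorithm improves on this guarantee by a power of $p$.

4. The proof hides one block of coefficients among many. A group of common points identifies the contribution of every block except the hidden one. An accurate design must therefore spend a noticeable share of its budget on that block. It must do so even when $\beta^\star=0$, and in that case the responses can be simulated. Watching where the design samples then solves 3-SAT.

## 3. Application

Theorem 1 gives designs for a general $c$ when $N<p$. Take $b\in\mathbb R^N\setminus\{0\}$. In addition to the $n$ observations behind $\hat\beta$, draw $n'$ indices $I_t$ independently with probabilities $|b_i|/\|b\|_1$. Form the usual regression-adjusted estimator
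$$\hat\gamma=\langle c,\hat\beta\rangle+\frac{\|b\|_1}{n'}\sum_{t=1}^{n'}\operatorname{sgn}(b_{I_t})\big(y_t-\langle x_{I_t},\hat\beta\rangle\big).$$

**Corollary 1.** *Under the assumptions of Theorem 1, with $\tau_n^2=Cs^2\log p/(\lambda n)$,*
$$\mathbf E(\hat\gamma-\gamma)^2\le\frac{\|b\|_1^2}{n'}(1+M^2\tau_n^2)+\tau_n^2\Big\|c-\sum_ib_ix_i\Big\|_\infty^2 .$$

Indeed, write $\Delta=\hat\beta-\beta^\star$. Given $\hat\beta$, the error has mean $\langle c-\sum_ib_ix_i,\Delta\rangle$ and variance at most $\|b\|_1^2(1+M^2\|\Delta\|_1^2)/n'$.

Minimizing the bound over $b$ is a convex problem. For $c=\mathrm e_j$ and $n'=n$, the vector $b$ from (4) below gives a risk of order
$$\frac1{\lambda n}\Big(1+\frac{s^2\log p}{\lambda k}\Big).$$
For fixed $\lambda$, the parametric rate is therefore reached efficiently once $k\gtrsim s^2\log p$.

**Example 1.** Suppose that the domain contains $Ck\log p$ independent random sign vectors, hidden among any number of other points of $[-1,1]^p$. With high probability it is $(k,0.9)$-admissible, by the concentration bound used for (7) below. If $k$ is a large multiple of $s^2$, Theorem 1 applies without identifying the random points, and $N$ can be as small as a multiple of $s^2\log p$.

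## 4. Discussion and Future Work

Under Hypothesis H, the restriction $N\ge p$ in earlier work cannot be replaced by the mere existence of a design with the RE condition. A good design of order $s^2$ is enough, and in the worst case this order is necessary up to logarithms.

The sharp lower bound has three limitations. It relies on Hypothesis H rather than on $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Its sparsity is $\exp((\log p)^{a})$ for a small constant $a$, rather than a power of $p$. Its entries may be of order $\sqrt{\log p}$, as in a Gaussian pool, rather than bounded. We do not know whether these restrictions, or the factor $\log^Cs$, can be removed.

## 5. Proofs

We first record two known lemmas. Their short proofs are in the Appendix.

**Lemma 1** (Oliveira, 2016). *If $k\geq2$, $\max_j\Sigma_{jj}\le\Lambda$ and $\phi_k(\Sigma)\ge\lambda>0$, then for all $v$*
$$\lambda\|v\|_2^2\le v^T\Sigma v+\frac{\Lambda}{k-1}\|v\|_1^2 .$$

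**Lemma 2** (after Kalev and Ta-Shma, 2022). *Let $q$ be prime and let $U\subset\mathbb F_q[y]$ consist of polynomials of degree less than $E$. Suppose that $q|U|<2^h$ and $Eh<q$. If $U_t$ is the set of residues of $U$ modulo $(y-t)^h$, then*
$$\sum_{t\in\mathbb F_q}\big(|U|-|U_t|\big)\le Eh|U| .$$

We also use two results from complexity theory.

**Theorem 3** (Dinur, 2007). *There are $\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with at most $m\log^{O(1)}m$ clauses and variables, with the following properties. Satisfiable formulas map to satisfiable formulas. For an unsatisfiable formula, every assignment violates at least a fraction $\epsilon_0$ of the clauses of the image.*

**Theorem 4** (Bellare et al., 1993; in the form used by Arora et al., 1997). *There is a polynomial-time map from 3-CNF formulas to set systems with an integer $K_0\geq1$, with the following properties. If the formula is satisfiable, $K_0$ of the sets partition the ground set. Otherwise every cover of the ground set uses at least $8K_0$ sets.*

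### Proof of Theorem 1

**Part 1. (Feasibility)** Let $w$ be as in Definition 1 and let $\|z\|_2=1$. By Lemma 1, for all $v$,
$$\langle z,v\rangle\le\lambda^{-1/2}(v^T\Sigma_wv)^{1/2}+(\lambda(k-1))^{-1/2}\|v\|_1 .$$
The right side is the support function of the compact convex set
$$\Big\{\sum_ib_ix_i:\ \sum_ib_i^2/w_i\le1/\lambda\Big\}+(\lambda(k-1))^{-1/2}[-1,1]^p .$$
So $z$ belongs to this set. That is, some $b$ satisfies
$$\|b\|_1^2\le\sum_i\frac{b_i^2}{w_i}\le\frac1\lambda,\qquad\Big\|z-\sum_ib_ix_i\Big\|_\infty\le\frac1{\sqrt{\lambda(k-1)}}\le\delta.\tag{4}$$
Thus $\mathbf P$ has value at most $1/\lambda$. From now on $(w,(b^z))$ denotes an approximate solution, with objective at most $V=2/\lambda$ and tolerance $2\delta$. Convex programming finds one within the stated time.

**Part 2. (Sampling)** Draw $I_1,\dots,I_n$ independently from $w$ and put $X_t=x_{I_t}$. Let $u_t^z=b^z_{I_t}/w_{I_t}$ if this is at most $MV/\delta$ in absolute value, and let $u^z_t=0$ otherwise. Then $\mathbf E(u_t^z)^2\le V$. By Markov's inequality, the truncation changes each coordinate of $\mathbf Eu_t^zX_t$ by at most $\delta$. We claim that, with probability at least $1/2$, every $z\in\mathcal Z$ satisfies
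$$\frac1n\sum_t(u_t^z)^2\le2V,\qquad\Big\|z-\frac1n\sum_tu_t^zX_t\Big\|_\infty\le4\delta.\tag{5}$$
By the Chernoff and Bernstein inequalities, each of these $|\mathcal Z|(p+1)$ scalar conditions fails with probability at most $2\exp(-n\delta^2/(4M^2V))$. Since $|\mathcal Z|\le(2p+1)^r$, assumption 3 proves the claim. Condition (5) does not involve responses, so we redraw until it holds.

**Part 3. (Error Bound)** Let $\mathbb X$ have rows $X_t^T$ and let $Y$ be the vector of responses. Define
$$\|v\|_*=\max_{z\in\mathcal Z}\langle z,v\rangle\ge\|v\|_\infty,\qquad\Gamma(y)=\max_{z\in\mathcal Z}\Big|\frac1n\sum_tu_t^zy_t\Big| .$$
By (5), $\|v\|_*\le\Gamma(\mathbb Xv)+4\delta\|v\|_1$. Since $r\le s$, the $s$ largest of the $|v_j|$ sum to at most $(s/\sqrt r)\|v\|_*=\|v\|_*/(16\delta)$.

Let $\hat\beta$ minimize $4\delta\|\beta\|_1+\Gamma(Y-\mathbb X\beta)$, which is a linear program. Put $\Delta=\hat\beta-\beta^\star$ and $\hat\Gamma=\Gamma(Y-\mathbb X\hat\beta)$, and let $S$ be the support of $\beta^\star$. Optimality gives
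$$4\delta\|\Delta\|_1+\hat\Gamma\le8\delta\|\Delta_S\|_1+\Gamma(\varepsilon)\le\tfrac12\|\Delta\|_*+\Gamma(\varepsilon).$$
We also have $\|\Delta\|_*\le\hat\Gamma+\Gamma(\varepsilon)+4\delta\|\Delta\|_1$. Hence $\|\Delta\|_*\le4\Gamma(\varepsilon)$ and $4\delta\|\Delta\|_1\le3\Gamma(\varepsilon)$. By (5), $\Gamma(\varepsilon)$ is the maximum modulus of $|\mathcal Z|$ centered Gaussian variables of variance at most $2V/n$. So $\mathbf E\Gamma(\varepsilon)^2\le Cr\log p/(\lambda n)$, and both bounds follow. ∎

### Encoding formulas as matrices

**Definition 3.** Let $A$ be a rational matrix with $p_0$ columns of Euclidean norm at most one, and let $a\in\{0,1\}^{p_0}$. The pair $(A,a)$ is an *$s$-encoding* of a formula $\psi$ if the following hold.

- (E1) If $\psi$ is satisfiable, some $v\in\{0,1\}^{p_0}$ has $\|v\|_0<s$, $Av=0$ and $\langle a,v\rangle\ge1$.
- (E2) If $\psi$ is unsatisfiable, then $|\langle a,v\rangle|\le p_0\|Av\|_2$ whenever $\|v\|_0\le2s$.

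**Proposition 1.** *For every $m$ there are $s$ and $p_0=m^{O(1)}$, with $p_0\ge4s^2+m^2$, such that an $s$-encoding of any 3-CNF formula with at most $m$ clauses can be computed in polynomial time.*

*Proof.* Let $P=m^{O(1)}$ bound the size of the output of Theorem 4, including $K_0$. Take $\lceil P/K_0\rceil$ disjoint copies of the set system. Then either at most $2P$ sets partition the ground set, or every cover uses at least $8P$ sets. Put $s=2P+2$.

Let the columns of $A$ be the indicators of the sets, together with one column $-\mathbf 1$, all divided by the size $\kappa$ of the ground set. Let $a$ select the column $-\mathbf 1/\kappa$. Add zero columns so that $p_0$ depends only on $m$ and is at least $\kappa+4s^2+m^2$.

A partition gives (E1). In the unsatisfiable case, a $2s$-sparse $v$ with $\langle a,v\rangle\ne0$ uses fewer than $8P$ sets. Some element is therefore uncovered, and its row gives $\|Av\|_2\ge|\langle a,v\rangle|/\kappa$. ∎

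Part (b) needs an encoding that is well conditioned in every sparse direction.

**Proposition 2.** *Fix an integer $J\ge3$. For every large $m$ there are integers $\ell,s,p_0$ with*
$$m\le\ell^{3J}\le m\log^{O(1)}m,\qquad2^\ell<s\le2^{\ell+1},\qquad p_0=2^{C_0\ell^{2J+2}},$$
*where $C_0$ is a constant, for which the following holds. Given a 3-CNF formula $\psi$ with at most $m$ clauses, a randomized algorithm running in time $p_0^{O(1)}$ returns a matrix $A$. With probability at least $1-2^{-\ell^{3J}}$, the pair $(A,\mathbf 1)$ is an $s$-encoding of $\psi$ and, if $\psi$ is unsatisfiable,*
$$\phi_k(A^TA)\ge0.9\qquad\text{for }k=\lceil s^2/\log^{4J+1}s\rceil .$$

The construction is a dense agreement test, in the spirit of Dinur and Manurangsi (2018). It uses near-transitivity as in Raz and Safra (1997), and random lists of clauses as in Zuckerman (1996).

*Proof.* In this proof $x,y,z$ are indeterminates.

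**Step 1. (Construction)** Replace $\psi$ by its image under Theorem 3. Choose $\ell$, depending only on $m$, so that $d=\ell^J$ makes $d^3$ at least $m$ and at least the number of variables. Let $q$ be a prime in $(2^\ell,2^{\ell+1})$, and set
$$s=q+1,\qquad D=3d,\qquad h=3\ell+3,\qquad g=\lceil\epsilon_0^{-1}\log(4q)\rceil .$$
Fix disjoint sets $H_1,H_2,H_3\subset\mathbb F_q$ of size $d$. Name the variables of $\psi$ by distinct points of $H_1\times H_2\times H_3$.

Call the elements of $\mathbb F_q$ *positions*, and order them. For each position $t$, draw a list of $g$ independent uniform clauses. Let $S_t\subset H_1$ be the set of first coordinates of the variables in this list, and put
$$m_t(x)=(x-t)^h\prod_{u\in S_t}(x-u).$$
A *label at $t$* is a polynomial $f\in\mathbb F_q[x,y,z]$ such that:

- $\deg_xf<\deg m_t$, and $\deg_yf,\deg_zf<D$;
- $f(x,y,z)=f(x,z,y)$;
- the list at $t$ is satisfied when a variable is declared true exactly if $f$ equals 1 at its point.

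Labels at different positions are regarded as distinct. There are at most $q\cdot q^{(h+3g)D^2}=2^{O(\ell^{2J+2})}$ labels in all.

Labels $f$ at $t$ and $f'$ at $t'\ne t$ *agree* if
$$f(x,y,z)\equiv f'(y,x,z)\pmod{(m_t(x),\,m_{t'}(y))}.$$
For $t<t'$, each residue class modulo this ideal defines a *cell*. It contains the labels $f$ at $t$ with $f(x,y,z)$ in the class, and the labels $f'$ at $t'$ with $f'(y,x,z)$ in the class.

Each label lies in $q-1$ cells, one for each other position. Two labels at different positions share one cell if they agree, and none otherwise. Two labels $f,f'$ at $t$ share the cell for $t'$ exactly when $m_{t'}(y)$ divides $f-f'$.

Let $A_0$ have a row for each nonempty cell and a column for each label. In a cell for $t<t'$, the entry is $+1$ for its labels at $t$, $-1$ for its labels at $t'$, and zero otherwise. Put $A=A_0/\lceil\sqrt q\,\rceil$. Pad $A$ with an identity block to reach $p_0$ columns.

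**Step 2. (Satisfiable formulas)** Put $H=H_1\cup H_2\cup H_3$. Define a symmetric function on $H^3$ that equals a satisfying assignment at the variables and at their permutations, and is zero elsewhere. Its interpolant $F$ of individual degrees less than $D$ is symmetric, by uniqueness. The remainders $f_t=F\bmod m_t(x)$ are labels, and they agree pairwise. Their $q$ columns sum to zero, which gives (E1).

**Step 3. (Four properties of labels)**

*(i) Two distinct labels at one position share fewer than $D$ cells.* Their difference has degree less than $D$ in $y$. It vanishes at $y=t'$ for each shared cell.

*(ii) Let $U$ be a set of at most $q^2$ labels at $t$, and let $c_{t'}$ be the number of cells for $t'$ that meet $U$. Then $\sum_{t'\ne t}(|U|-c_{t'})\le(D+3)h|U|$.*

Write $f=\sum_{i,j}x^iz^jf_{ij}(y)$ and set $\pi f=\sum_{i,j}g_{ij}f_{ij}$, where the $g_{ij}\in\mathbb F_q[y]$ are independent uniform polynomials of degree less than 4. A fixed nonzero $f$ has $\pi f=0$ with probability at most $q^{-4}$. Since $U$ has fewer than $q^4$ pairs, some choice of $\pi$ is injective on $U$.

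Labels that share the cell for $t'$ have images congruent modulo $(y-t')^h$. Hence $c_{t'}\ge|(\pi U)_{t'}|$. Now apply Lemma 2 to $\pi U$ with $E=D+3$. Its conditions hold because $q^3<2^h$ and $\ell$ is large.

*(iii) Suppose that $f$ at $t$ and $f'$ at $t'\neq t$ both agree with some label at each of $D$ further positions. Then $f$ and $f'$ agree.*

Let $f''$ at $t''$ agree with both. Modulo $(m_t(x),m_{t'}(y),m_{t''}(z))$,
$$f(x,y,z)=f(x,z,y)\equiv f''(z,x,y)=f''(z,y,x)\equiv f'(y,z,x)=f'(y,x,z).$$
So the remainder of $f(x,y,z)-f'(y,x,z)$ modulo $(m_t(x),m_{t'}(y))$ vanishes at $z=t''$. This remainder has degree less than $D$ in $z$ and vanishes at $D$ values, so it is zero.

*(iv) If $\psi$ is unsatisfiable, then with probability at least $1-2^{-d^3}$ no $d^3$ labels agree pairwise.*

A fixed assignment satisfies a given list with probability at most $(1-\epsilon_0)^g\le1/(4q)$. It therefore satisfies $d^3$ of the lists with probability at most $4^{-d^3}$. By a union bound, with the stated probability no assignment does so.

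Suppose that labels $f_t$, $t\in T$, agree pairwise, where $|T|=d^3\ge D+2$. For $u\in S_t\cap S_{t'}$ and $t''\in T\setminus\{t,t'\}$, agreement gives
$$f_t(u,t'',z)=f_{t''}(t'',u,z)=f_{t'}(u,t'',z).$$
This holds for at least $D$ values of $t''$, so $f_t(u,y,z)=f_{t'}(u,y,z)$. The labels thus give consistent values to the variables in their lists. A single assignment then satisfies $d^3$ lists, a contradiction.

**Step 4. (Reduction to an operator norm)** Assume the conclusion of (iv). Let $v$ be supported on a set $U$ of at most $k\le q^2$ labels. Order $U$ so that $|v_f|$ is non-increasing. The *leader* of a cell that meets $U$ is its first member in $U$. For distinct $f,f'\in U$, let $B_{ff'}$ be the number of cells that contain $f$ and are led by $f'$. Put $B_{ff}=0$.

A cell with leader $f'$ contributes at least $v_{f'}^2-2|v_{f'}|\sum_f|v_f|$ to $\|A_0v\|_2^2$, where the sum runs over its other members in $U$. The terms $v_{f'}^2$ add up to $(q-1)\|v\|_2^2-\sum_{f,f'}B_{ff'}v_f^2$. Since $|v_f|\le|v_{f'}|$ whenever $B_{ff'}>0$,
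$$\|A_0v\|_2^2\ge(q-1-3\|B\|_{\rm op})\|v\|_2^2.\tag{6}$$

Call $f\in U$ *primary* in a cell if it is the first member of $U$ in that cell from its own position. Split $B=B'+B''$, where $B'_{ff'}$ counts the cells in which $f$ is primary. By (i), the entries of $B''$ are at most $D$. By (ii), they sum to at most $(D+3)hk$. Bounding the operator norm by the Frobenius norm gives
$$\|B''\|_{\rm op}^2\le D(D+3)hk=O(q^2\ell^{-2J}).$$

**Step 5. (The primary part)** Let $G$ be the adjacency matrix of the graph on $U$ that joins two labels when they are the two primary members of a cell. Leaders are primary, so $0\le B'\le G$ entrywise. The neighbors of a vertex agree with it and lie at distinct positions. Write $\mathcal N(f)$ for the set of neighbors of $f$. Bounding $\|G^2\|_{\rm op}$ by the largest row sum,
$$\|B'\|_{\rm op}^2\le\max_{f\in U}\sum_{f'\in U}|\mathcal N(f)\cap\mathcal N(f')| .$$

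Fix $f$ and put $T_{f'}=|\mathcal N(f)\cap\mathcal N(f')|$. Call an ordered pair of labels *bad* if its members are equal or do not agree. By (iv) and Turán's theorem, $\mathcal N(f)\cap\mathcal N(f')$ contains at least $T_{f'}^2/d^3$ bad pairs.

Now sum over $f'$, and recall that $|\mathcal N(f)|<q$. An equal pair is counted fewer than $q$ times. A distinct bad pair in $\mathcal N(f)$ is counted once for each common neighbor, hence at most $D-1$ times by (iii). Therefore
$$\sum_{f'}T_{f'}^2\le d^3\big(q^2+(D-1)q^2\big)=3d^4q^2 .$$
By the Cauchy–Schwarz inequality,
$$\|B'\|_{\rm op}^4\le\max_f\Big(\sum_{f'}T_{f'}\Big)^2\le3d^4q^2k=O(q^4/\ell).$$
So $\|B\|_{\rm op}=o(q)$, and (6) gives $\phi_k(A^TA)\ge0.9$ for large $m$. Since $k\ge2s$, this implies (E2). ∎

### Proof of Theorem 2

For (a), use Proposition 1 and put $k=2s$. For (b) and (c), use Proposition 2 with $J\geq3$ chosen so that $(2J+2)/(3J)<\rho$, and take $C=4J+1$. Throughout, $m$ is large.

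**Part 1. (The Domain)** Fix an integer $K\ge\max(10/\eta,2/\alpha)$, and set
$$L=p_0^K,\qquad p=1+Lp_0,\qquad R=\lfloor p_0/2\rfloor,\qquad\theta=p_0^{-3}.$$
Let $\psi_1,\dots,\psi_L$ be formulas with at most $m$ clauses. Suppose that exactly one of them, $\psi_{l^*}$, is satisfiable. Compute their encodings $(A_l,a_l)$, and put $A=\operatorname{diag}(A_1,\dots,A_L)$ and $a=(a_1,\dots,a_L)$.

Write vectors of $\mathbb R^p$ as $(v_1,v')$, where $v'=(v^{(1)},\dots,v^{(L)})$ has blocks of length $p_0$. Let $\xi_i$ and $\zeta_i$, $i\le R$, be independent uniform sign vectors. The domain consists of:

- the *anchor* $(1,\theta a)$;
- the *common points* $(0,A^T\xi_i)$, $i\le R$;
- for each $l$, the *private points* equal to $\zeta_i$ on block $l$ and zero elsewhere, $i\le R$.

The construction does not use $l^*$. We have $N=1+(L+1)R<p$ and $s\le p_0\le p^\eta$. In case (b), also $s=p^{o(1)}$.

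Call the domain *good* if all the encodings have the properties stated in their proposition, all entries are at most $\sqrt{6\log p}$ in absolute value, and all $k$-sparse $v'$ and $v$ satisfy
$$\Big|\frac1R\sum_i\langle\xi_i,Av'\rangle^2-\|Av'\|_2^2\Big|\le0.1\|Av'\|_2^2,\qquad\frac1R\sum_i\langle\zeta_i,v\rangle^2\ge0.9\|v\|_2^2.\tag{7}$$
The bound on the entries fails with probability at most $1/p$, by Hoeffding's inequality.

For (7), we use the following fact (Vershynin, 2018, Theorem 4.6.1). On a fixed subspace of dimension at most $k$, the empirical covariance of $R$ sign vectors is within $0.1$ of the identity with probability at least $1-2e^{-t}$, provided $R\ge C(k+t)$. Take $t=(k+1)\log p$, which is allowed because $p_0\ge k^2$, and apply a union bound over supports.

In case (b), the encodings fail with probability at most $L2^{-\ell^{3J}}\le2^{-m/2}$. In both cases the domain is therefore good with probability $1-O(m^{-2})$.

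**Part 2. (Attainable Risk)** Suppose that the domain is good. Let $Z$ have as rows the common points and the private points of block $l^*$, with the first coordinate deleted, divided by $\sqrt R$. By (7), for $k$-sparse $v'$,
$$\|Zv'\|_2^2\ge0.9\Big(\sum_{l\ne l^*}\|A_lv^{(l)}\|_2^2+\|v^{(l^*)}\|_2^2\Big).\tag{8}$$

Measure each of these $2R$ points $\lfloor n/p_0^2\rfloor\geq1$ times. Spend the remaining observations, at least $n(1-1/p_0)$ of them, at the anchor. Write $\beta^\star=(\beta_1^\star,\beta')$. The averages at the $2R$ points, divided by $\sqrt R$, form a vector
$$\bar y=Z\beta'+\bar\varepsilon,\qquad\mathbf E\|\bar\varepsilon\|_2^2\le4p_0^2/n .$$
Let $\tilde\beta$ minimize $\|\bar y-Z\beta\|_2$ over $s$-sparse $\beta$, and put $\Delta=\tilde\beta-\beta'$. Then $\|Z\Delta\|_2\le2\|\bar\varepsilon\|_2$. At most $2s$ blocks of $\Delta$ are nonzero, so (E2), (8) and the Cauchy–Schwarz inequality give
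$$|\langle a,\Delta\rangle|\le2p_0\sqrt s\,\|Z\Delta\|_2\le4p_0\sqrt s\,\|\bar\varepsilon\|_2.\tag{9}$$
Let $\hat\gamma$ be the average at the anchor minus $\theta\langle a,\tilde\beta\rangle$. The two terms are independent, so
$$\mathbf E(\hat\gamma-\beta_1^\star)^2\le\frac1{n(1-1/p_0)}+\frac{64s}{p_0^2n}\le\frac{1+\eta}n .$$
This is (2).

In case (b), (8) gives $\phi_k(Z^TZ)\ge0.81$, and the diagonal of $Z^TZ$ is at most $2.1$. Let $w$ put mass $1/3$ on the anchor and mass $1/(3R)$ on each of the $2R$ points. The diagonal of $\Sigma_w$ is at most one. For $k$-sparse $v$,
$$3v^T\Sigma_wv=(v_1+\theta\langle a,v'\rangle)^2+\|Zv'\|_2^2\ge\tfrac12v_1^2+(0.81-\theta^2k)\|v'\|_2^2\ge\tfrac12\|v\|_2^2 .$$
So the domain is $(k,1/6)$-admissible.

To obtain an efficient estimator in case (b), note that $k/s\to\infty$. Lemma 1 then gives $\|v_S\|_1\le2\sqrt s\|Zv\|_2+\|v\|_1/4$ for all $v$ and all $|S|\le s$. Let $\tilde\beta$ instead minimize the convex function $\|\beta\|_1+4\sqrt s\|\bar y-Z\beta\|_2$, and let $S$ be the support of $\beta'$. Optimality gives
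$$\|\Delta\|_1+4\sqrt s\|\bar y-Z\tilde\beta\|_2\le2\|\Delta_S\|_1+4\sqrt s\|\bar\varepsilon\|_2 .$$
Together with $\|Z\Delta\|_2\le\|\bar y-Z\tilde\beta\|_2+\|\bar\varepsilon\|_2$, these inequalities yield $\|\Delta\|_1\le16\sqrt s\|\bar\varepsilon\|_2$. So the final bound in (9) holds again, and (2) follows.

**Part 3. (An Accurate Design Reveals the Block)** Suppose that, on a good domain, some estimator violates (3). Let $n_l$ be the number of observations that the design takes at private points of block $l$. Let $\mathbf E_0$ denote expectation under $\beta^\star=0$. We claim that
$$\mathbf E_0\,n_{l^*}/n\ge4/L.\tag{10}$$

Take $v$ from (E1) for block $l^*$. Let $u\in\mathbb R^p$ equal $v$ on that block and $-\theta\langle a_{l^*},v\rangle$ in the first coordinate, and let it vanish elsewhere. Then $u$ is $s$-sparse and $|u_1|\ge\theta$. It is orthogonal to every point of the domain except the private points of block $l^*$, at which $|\langle x,u\rangle|\le p_0$.

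Put $\epsilon=\sqrt{p^{1-\eta}/n}$ and $\beta^+=2\epsilon u/|u_1|$. The event $\{|\hat\gamma|<\epsilon\}$ has probability above $3/4$ under $0$ and below $1/4$ under $\beta^+$. By Pinsker's inequality and the chain rule, which holds for sequential designs,
$$\frac12\le\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_{\beta^+})=\frac12\mathbf E_0\sum_{t=1}^n\langle X_t,\beta^+\rangle^2\le2\epsilon^2p_0^8\,\mathbf E_0\,n_{l^*}.$$
Hence $\mathbf E_0n_{l^*}/n\ge1/(4p_0^8p^{1-\eta})$. Since $p\le2Lp_0$ and $p^\eta\ge p_0^{10}$, this proves (10).

For (c), suppose that $\phi_s(\Sigma_w)\ge p^{-1+\eta}$. Evaluating the quadratic form at $u$ shows that $w$ gives mass at least $p^{-1+\eta}/p_0^2$ to the private points of block $l^*$. So if the algorithm in (c) exists, sampling from its output is an efficient design that satisfies (10).

**Part 4. (Solving 3-SAT)** It remains to show that no efficient design satisfies (10) on all good domains with $p$ large. Suppose that one does.

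Under $\beta^\star=0$ the responses are independent standard normal variables, whatever points are chosen. We can therefore simulate the design in time $p^{O(1)}$, with exponentially small error in total variation. Given $\nu\le m$, run it $\nu L$ times and keep the blocks $l$ for which the average of $n_l/n$ is at least $2/L$. At most $L/2$ blocks are kept. On a good domain, (10) and the Chernoff bound show that $l^*$ is kept with probability $1-O(e^{-\nu/2})$.

We thus have a *halving procedure*. Given $L$ formulas of which exactly one is satisfiable, it keeps at most $L/2$ of them and, with high probability, keeps the satisfiable one.

Let $\chi$ be a 3-CNF formula with $\nu$ variables and at most $\nu$ clauses. Following Valiant and Vazirani (1986), choose $j$ uniformly from $\{2,\dots,\nu+1\}$, and choose a random affine map $\mathcal H:\mathbb F_2^\nu\to\mathbb F_2^j$ with a Toeplitz matrix. Such maps are pairwise independent. So if $\chi$ is satisfiable, then with probability at least $1/(8\nu)$ exactly one satisfying assignment lies in $\mathcal H^{-1}(0)$.

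For a binary string $\sigma$, let $\psi_\sigma$ express that some satisfying assignment in $\mathcal H^{-1}(0)$ begins with $\sigma$. Fast multiplication (Schönhage and Strassen, 1971) evaluates $\mathcal H$ by a circuit of size $\nu\log^{O(1)}\nu$. Hence $\psi_\sigma$ can be written as a 3-CNF formula with at most $m=\nu\log^{O(1)}\nu$ clauses.

We now prune prefixes, as in Ogiwara and Watanabe (1991). Start with the list containing the empty string, and repeat the following $\nu$ times.

1. Extend every string in the list by 0 and by 1. This gives at most $L$ strings.
2. Form their formulas $\psi_\sigma$, and add unsatisfiable formulas to reach $L$ in total.
3. Apply the halving procedure, and retain the strings whose formulas are kept.

Finally, accept if some string in the list satisfies $\chi$.

An unsatisfiable $\chi$ is never accepted. Suppose that the assignment was isolated. As long as its prefix is in the list, exactly one of the $L$ formulas is satisfiable, and the prefix survives the round with probability $1-O(\nu^{-2})$. So the assignment is found with probability $1-o(1)$. Repeating the whole algorithm $O(\nu)$ times decides $\chi$ with bounded error, in time $p^{O(1)}$.

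In case (a) this time is polynomial in $\nu$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. In cases (b) and (c) it is
$$2^{O(\ell^{2J+2})}=\exp\big(\nu^{(2J+2)/(3J)}\log^{O(1)}\nu\big),$$
which contradicts Hypothesis H. ∎

## 6. Appendix

**Proof of Lemma 1.** Let $v\neq0$. Let $u_1,\dots,u_k$ be independent, each equal to $\|v\|_1\operatorname{sgn}(v_j)\mathrm e_j$ with probability $|v_j|/\|v\|_1$. Their average $\bar u$ is $k$-sparse. With $Q=\Sigma-\lambda I$,
$$0\le\mathbf E\,\bar u^TQ\bar u\le\frac{k-1}k\,v^TQv+\frac\Lambda k\|v\|_1^2 .\qquad∎$$

**Proof of Lemma 2.** The argument is that of Kalev and Ta-Shma, with a multilinear interpolating polynomial. Assume that $U$ is nonempty, and write $\mathcal Jf=(f,f',\dots,f^{(h-1)})$ for the vector of derivatives.

There are fewer than $2^h$ points $\mathcal Jf(t)$ with $f\in U$ and $t\in\mathbb F_q$. So some nonzero multilinear polynomial $Q_0(Z_0,\dots,Z_{h-1})$ vanishes at all of them. Define $Q_{i+1}$ as the derivative of $Q_i$ in its variable of largest index, and stop at a nonzero constant. Each $Q_i(\mathcal Jf)\in\mathbb F_q[y]$ has degree less than $Eh<q$. In particular $Q_0(\mathcal Jf)=0$ for every $f\in U$.

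Let $i(f)$ be the least $i$ with $Q_{i+1}(\mathcal Jf)\ne0$. Call $t$ *regular* for $f$ if this polynomial does not vanish at $t$. Each $f$ has at least $q-Eh$ regular points. It therefore suffices to show that distinct $f,g\in U$ cannot be congruent modulo $(y-t)^h$ when $t$ is regular for both.

Suppose that they are. Then $\mathcal Jf(t)=\mathcal Jg(t)$, and regularity forces $i(f)=i(g)=i$. Write $Q_i=Z_jQ_{i+1}+W$, where $Q_{i+1}$ and $W$ involve only $Z_0,\dots,Z_{j-1}$. Since $Q_i(\mathcal Jf)=Q_i(\mathcal Jg)=0$,
$$0=(f-g)^{(j)}Q_{i+1}(\mathcal Jf)+g^{(j)}\big(Q_{i+1}(\mathcal Jf)-Q_{i+1}(\mathcal Jg)\big)+W(\mathcal Jf)-W(\mathcal Jg).$$
Let $\mu$ be the order of vanishing of $f-g$ at $t$, so that $j<h\le\mu<q$. The first term vanishes at $t$ to order exactly $\mu-j$. The remaining terms together vanish to order at least $\mu-j+1$. This is a contradiction. ∎

## References

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54.

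Bandeira, A. S., Dobriban, E., Mixon, D. G. and Sawin, W. F. (2013). Certifying the restricted isometry property is hard. *IEEE Trans. Inform. Theory* 59.

Bellare, M., Goldwasser, S., Lund, C. and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

Bhattiprolu, V. (2026). Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.

Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X. (2025). Inapproximability of finding sparse vectors in codes, subspaces, and lattices. *FOCS*.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory* 67.

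Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54.

Dinur, I. and Manurangsi, P. (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

Dobriban, E. and Fan, J. (2016). Regularity properties for sparse regression. *Commun. Math. Stat.* 4.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2020). Design of $c$-optimal experiments for high dimensional linear models. arXiv:2010.12580. Published in *Bernoulli* 29 (2023), 652–668.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.

Foster, D., Kale, S. and Karloff, H. (2016). Online sparse linear regression. arXiv:1603.02250.

Jang, K., Zhang, C. and Jun, K.-S. (2022). PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*.

Juditsky, A., Kılınç Karzan, F. and Nemirovski, A. (2011). On low rank matrix approximations with applications to synthesis problem in compressed sensing. *SIAM J. Matrix Anal. Appl.* 32.

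Juditsky, A. and Nemirovski, A. (2011a). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.* 127.

Juditsky, A. and Nemirovski, A. (2011b). Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory* 57.

Kalev, I. and Ta-Shma, A. (2022). Unbalanced expanders from multiplicity codes. *RANDOM*.

Koiran, P. and Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inform. Theory* 60.

Natarajan, A. and Wu, Y. (2014). Computational complexity of certifying restricted isometry property. *APPROX*.

Ogiwara, M. and Watanabe, O. (1991). On polynomial-time bounded truth-table reducibility of NP sets to sparse sets. *SIAM J. Comput.* 20.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

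Raz, R. and Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*.

Schönhage, A. and Strassen, V. (1971). Schnelle Multiplikation großer Zahlen. *Computing* 7.

*Unpredictability in fine-grained complexity: the linear and quasilinear witness hypotheses* (2026). arXiv:2612.19657.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, T., Berthet, Q. and Plan, Y. (2016). Average-case hardness of RIP certification. *NeurIPS*.

Weed, J. (2018). Approximately certifying the restricted isometry property is hard. *IEEE Trans. Inform. Theory* 64.

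Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zuckerman, D. (1996). On unapproximable versions of NP-complete problems. *SIAM J. Comput.* 25.
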